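\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ham}{ham}

\title{Choice Queries without Informativeness Assumptions:\\
Fast Rates and the Value of a Third Option}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In preference elicitation with choice queries, a system repeatedly displays $k$
products and learns from the user's noisy pick. For linear utilities, the Choice
Perceptron has average regret $O(1/\sqrt T)$, provided that three parameters of
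its query strategy are well behaved. We prove bounds that involve no such
parameters and hold for arbitrary product spaces and contexts. For $k\ge3$, a
single algorithm with no knowledge of the response model has average regret
$O(1/T)$ when better products are chosen more often by some margin $c$, and
$\tilde O(1/\sqrt T)$ for Plackett--Luce users. For users with a margin, we also
determine the minimax average regret in dimension $d$, up to logarithmic factors.
It is $d^2/(c^2T)$ for pairs and $d/(c^2T)$ for every fixed $k\ge3$. The results
are statistical: we do not give polynomial-time algorithms.
\end{abstract}

\section{Introduction}

A constructive recommender assembles products for a user whose preferences it
must discover along the way. A convenient tool is the \emph{choice query}: the
system displays $k$ products and the user picks one, not always the best. The
space of products is huge or infinite, and their features may change with a
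context from one query to the next. The system is judged by its regret, the
utility gap between the best feasible product and the best one on display.

Dragone, Teso and Passerini~\cite{DTP} study this problem for linear utilities
and \emph{reasonable} users, who choose better products with higher probability.
Their main theorem bounds the average regret of the Choice Perceptron by
\begin{equation}\label{eq:cp}
\E[\reg^T]\le\frac{\sqrt{2\beta/\eta+4R^2}\,\|w^*\|}{\alpha\sqrt T}
+\frac{2R\|w^*\|M}{T}.
\end{equation}
Here $w^*$ is the user's weight vector, $R$ bounds the features and $\eta$ is a
step size. The informativeness $\alpha$, the affirmativeness $\beta$ and the
number $M$ of uninformative rounds depend on the query strategy, and are
controlled only heuristically. They can hide a dependence on $T$. Indeed, the
proof of~\eqref{eq:cp} bounds the regret of the \emph{worst} displayed product.
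On a fixed finite catalogue with a unique optimum, that regret stays away from
zero, and hence so does the right-hand side of~\eqref{eq:cp}.

We keep the protocol and the notion of regret, change the algorithm, and obtain
bounds that make assumptions on the user alone. Say that a user has
\emph{margin} $c$ if, of any two displayed products with different utilities,
the better one is more likely to be chosen by at least $c$. We make three
contributions, stated here in units of $R\|w^*\|$.

First, we give an explicit algorithm with average regret
$O(d^2\log^2T/(c^2T))$ for every $k\ge2$ (Theorem~\ref{th:pairs}). For pairs,
$\alpha$-informativeness forces a margin $c\ge\alpha$ on the displayed queries.
Thus a consequence of the hypothesis of~\eqref{eq:cp} already allows the rate
$\tilde O(1/T)$, with neither $\beta$ nor $M$.

Second, for $k\ge3$ we prove a bound for \emph{every} reasonable user, attained
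by one algorithm that knows nothing about the noise (Theorem~\ref{th:all}). It
gives $O(1/T)$, with no logarithm of $T$, for users with a margin, and
$\tilde O(1/\sqrt T)$ for Plackett--Luce users. When $c$ is known, another
strategy achieves $O(d\log^2T/(c^2T))$ (Theorem~\ref{th:triples}).

Third, we show that Theorem~\ref{th:pairs} for $k=2$ and
Theorem~\ref{th:triples} for fixed $k\ge3$ are optimal up to logarithmic
factors (Theorems~\ref{th:lowk} and~\ref{th:low2}). A third option is therefore
worth a factor of about $d$.

\section{Related work}

The analysis in~\cite{DTP} comes from Coactive Learning~\cite{SJ}, where the
user supplies an improved product. If the user reveals the best product of the
whole space, the total regret can be made logarithmic~\cite{Gol} and even
independent of $T$~\cite{Cai,Sak}. A choice query reveals much less. The local
variant in~\cite{Gol} does cover noiseless choices, but its bound is linear in
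the number of products.

For $k=2$, our regret is the \emph{weak regret} of dueling bandits. The closest
results are those of Chen and Frazier~\cite{CF1,CF2}, who obtain bounded total
regret under the same margin condition. They need a fixed set of $N$ products,
and their bounds grow at least linearly in $N$. Contextual dueling
bandits~\cite{Saha,BSH} allow large and changing sets. They assume a known
smooth link between utilities and choice probabilities, and have total regret
of order $\sqrt T$, which is then unavoidable even for weak regret~\cite{BSH}.
For such links their dependence on $d$ is better than that of
Theorem~\ref{th:all}. Cohen-Addad et al.~\cite{CA} optimize over a fixed
combinatorial set with few exact comparisons. With changing contexts, noise
cannot be removed from such methods by repeating queries.

We borrow several tools. Our forecaster combines online learning under bounded
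noise~\cite{BPS} with abstaining experts~\cite{FSSW}. Log-concave densities
serve as robust version spaces in contextual search~\cite{PPS}, and von Neumann
winners of estimated preferences appear in~\cite{Dud,SK}. We pass from Bayesian
information bounds~\cite{RV} to worst-case bounds as in~\cite{BDKP}. The
sampling and pigeonhole argument of Lemma~\ref{lem:king} adapts the inference
dimension method of Kane et al.~\cite{KLMZ}, in the form used in~\cite{CA}.
Determinant doubling is standard in linear bandits~\cite{APS}, and
Lemma~\ref{lem:hide} uses the classical second moment method for mixtures.

\section{The Choice Tournament algorithm}

In round $t\in[T]$ the system receives a context $x^t$, which may depend
arbitrarily on the past. It displays a set $\Q^t$ of $k$ products, and the user
picks $y\in\Q^t$ with conditional probability $P_t(y)$. The utility of $y$ is
$u(y)=\ip{w^*}{\phi(x^t,y)}$, with features $\phi(x^t,y)\in\mathbb R^d$.

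We rescale so that $w^*$ and all features lie in the unit ball $\B$. Utilities
and regrets are thus measured in units of $R\|w^*\|$. We write $y$ also for the
feature vector of $y$, and $Y_t$ for the set of products in round $t$. We take
$Y_t$ finite, with at least $k$ elements. An infinite space can be replaced by
a finite $1/T$-dense subset, which adds at most $1$ to the total regret. Put
\[
\reg_t(y)=\max_{y^*\in Y_t}u(y^*)-u(y),\qquad
\Reg=\sum_{t=1}^T\min_{y\in\Q^t}\reg_t(y),\qquad \reg^T=\Reg/T .
\]
Throughout, $\ell=\ln(6T)$, $x_\pm=\max\{\pm x,0\}$, and $\lesssim$ hides an
absolute constant. We use the fact that a ball of radius $R$ in $\mathbb R^d$
has an $r$-net of size at most $(1+2R/r)^d$.

Each of our queries contains a designated pair $(y,y')$, the \emph{probe}. Free
places in $\Q^t$ are filled arbitrarily. We set $z_t=y-y'$, and let $s_t$ be $1$
if the user picks $y$, $-1$ if she picks $y'$, and $0$ otherwise. If $y=y'$ we
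set $s_t=0$. A \emph{difference} is a vector $y-y'$ with $y,y'\in Y_t$.

Algorithm~\ref{alg} has parameters $c\in(0,1]$ and $\varepsilon\ge1/T$, and uses
\[
m=32d\ell/c^2,\qquad \lambda=1/(32m),\qquad \delta=102\,\ell\varepsilon .
\]
It maintains a forecaster and a density.

\paragraph{The forecaster.}
Let $W$ be a $1/(2T)$-net of $\B$ with $|W|\le e^{d\ell}$. Each $w\in W$ has a
weight $v_t(w)$. It casts the vote $e_w(z)=\sign\ip wz$ if
$|\ip wz|>2\varepsilon$, and $e_w(z)=0$ otherwise. The forecast is
\[
p_t(z)=\frac{\sum_w v_t(w)e_w(z)}{\sum_w v_t(w)|e_w(z)|}\in[-1,1],
\]
with $0/0=0$. The matrix $p_t(y-y')$ is skew-symmetric. By the minimax theorem
there is a distribution $\pi_t$ on $Y_t$, a von Neumann winner, such that
\begin{equation}\label{eq:vn}
\E_{y\sim\pi_t}[p_t(y-y')]\ge0\quad\text{for all }y'\in Y_t .
\end{equation}

\paragraph{The density.}
The algorithm keeps a convex penalty $F_t\ge0$. Let $q_t$ be the density
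proportional to $e^{-F_t}$ on $K_t=\{w\in\B:F_t(w)\le2d\}$. Let $\bar w_t$ be
its mean and $\sigma_t(z)=\E_{w\sim q_t}|\ip wz|$. To sample from the
distribution $\nu_t$, draw $h$ uniformly from $[-1,1]$ and return a product $y$
with $\ip{\bar w_t}y$ closest to $h$. Should $K_t$ have zero volume, the
algorithm uses arbitrary probes.

\begin{algorithm}[t]
\caption{The Choice Tournament algorithm.}\label{alg}
\begin{algorithmic}[1]
\State $v_1\equiv1$, $F_1\equiv0$
\For{$t=1,\dots,T$}
 \State Receive the context
 \If{some difference $z$ has $\sigma_t(z)>2|\ip{\bar w_t}z|+\delta$}
   \Comment{exploring round}
  \State Take $z_t=\pm z$ as the probe, with the sign such that $p_t(z_t)\ge0$
  \State $F_{t+1}(w)\gets F_t(w)+\lambda\ip w{z_t}_-/\sigma_t(z_t)$
 \Else
  \State Draw the probe $y\sim\pi_t$, $y'\sim(\pi_t+\nu_t)/2$ independently;
   $F_{t+1}\gets F_t$
 \EndIf
 \State Display a set containing the probe and observe $s_t$
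 \State $v_{t+1}(w)\gets v_t(w)\big(1+\frac c8 s_t\,
   (e_w(z_t)-p_t(z_t)|e_w(z_t)|)\big)$ for all $w\in W$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We first quantify how well the user tells products apart.

\begin{defn}
A user has \emph{margin $c$ at tolerance $\varepsilon$} if, for every history
and query set,
\[
y,y'\in\Q^t,\quad u(y)-u(y')>\varepsilon\quad\Longrightarrow\quad
P_t(y)-P_t(y')\ge c .
\]
Her \emph{profile} $\psi(\varepsilon)$ is the largest such $c\in[0,1]$, or $0$
if there is none. ``Margin $c$'' alone refers to tolerance $0$.
\end{defn}

The choice probabilities are otherwise unrestricted and may change over time.
We use the definition only through the implication
\begin{equation}\label{eq:drift}
|\ip{w^*}{z_t}|>\varepsilon\quad\Longrightarrow\quad
\sign\ip{w^*}{z_t}\cdot\E[s_t\mid\text{past},\Q^t,z_t]\ge\psi(\varepsilon).
\end{equation}

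A reasonable user in the sense of~\cite{DTP} satisfies
$P_t(y)\ge P_t(y')\iff u(y)\ge u(y')$, with probabilities determined by the
context and the set. If there are finitely many contexts and products, she has
a positive margin. A Plackett--Luce user, with $P_t(y)\propto e^{au(y)}$ and
$a>0$, has $\psi(\varepsilon)\ge ae^{-2a}\varepsilon/k$ for $\varepsilon\le1$
on any space.

For $k=2$ and a reasonable user, the uninformative queries of~\cite{DTP} are
the ties. On any other pair, with $u(y)>u(y')$, $\alpha$-informativeness reads
\[
(P_t(y)-P_t(y'))(u(y)-u(y'))\ge\alpha\reg_t(y')\ge\alpha(u(y)-u(y')).
\]
It therefore implies margin $\alpha$ on the displayed pairs, which is all that
this section needs.

Fix a user with margin $c$ at tolerance $\varepsilon\ge1/T$. Define the error
of the forecast on $z$ by
\[
g_t(z)=\big(1-p_t(z)\sign\ip{w^*}z\big)\,\one\{|\ip{w^*}z|>3\varepsilon\}
\in[0,2].
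\]

\begin{lem}\label{lem:forecast}
We have $\E\sum_tg_t(z_t)\le m$ and $\P(\sum_tg_t(z_t)>m)\le1/T$.
\end{lem}
\begin{proof}
Take $w^\circ\in W$ within $1/(2T)$ of $w^*$. Write $e_t=e_{w^\circ}(z_t)$ and
$h_t=|e_t|(1-e_tp_t(z_t))\in[0,2]$. Since
$|\ip{w^\circ-w^*}{z_t}|\le\varepsilon$, we have $h_t\ge g_t(z_t)$. For the same
reason,~\eqref{eq:drift} shows that $e_ts_t$ has conditional mean at least $c$
whenever $e_t\ne0$. The weight of $w^\circ$ is multiplied by
$1+ch_te_ts_t/8$. As $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, the reciprocal of
this factor has conditional mean at most
\[
1-c^2h_t/8+c^2h_t^2/32\le e^{-c^2h_t/16}.
\]
Hence $\exp(c^2\sum_{i\le t}h_i/16)/v_{t+1}(w^\circ)$ is a supermartingale. The
update preserves the total weight $|W|$, so
$\E\exp(c^2\sum_th_t/16)\le e^{d\ell}$. Apply the inequalities of Jensen and
Markov.
\end{proof}

The density is trained on forecasts and not on replies, so the noise reaches it
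only through these few errors. Call round $t$ \emph{safe} if $F_t(w^*)\le d$,
and let $\rho=16d$.

\begin{lem}\label{lem:density}
In a safe round, $|\ip wz|\le\rho\,\sigma_t(z)$ for all $w\in K_t$ and all $z$.
There are at most $17d\ell/\lambda$ safe exploring rounds. If
$\sum_tg_t(z_t)\le m$, then all rounds are safe.
\end{lem}
\begin{proof}
Let $t$ be safe; then so are all earlier rounds. Put $Z_t=\int_{K_t}e^{-F_t}$.
Since $\delta\ge1/T$, the function $F_t$ is $2T^2$-Lipschitz. It is thus at most
$d+1\le2d$ on $w^*+(\B-w^*)/(4T^2)$, which gives
\begin{equation}\label{eq:Z}
Z_t/Z_1\ge(4e^2T^2)^{-d}\ge e^{-2d\ell}.
\end{equation}

Let $w\in K_t$, $X\sim q_t$, $\tau=1/(3d+1)$ and $X'=(1-\tau)X+\tau w$. By
convexity, $X'\in K_t$ and $F_t(X')\le F_t(X)+2d\tau$. So the density of $X'$
is at most $(1-\tau)^{-d}e^{2d\tau}q_t\le e\,q_t$. The first claim follows from
\[
\tau|\ip wz|\le\E|\ip{X'}z|+\E|\ip Xz|\le(e+1)\sigma_t(z).
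\]

In a safe exploring round, $\ip w{z_t}_-/\sigma_t(z_t)$ lies in $[0,\rho]$ on
$K_t$. Its mean under $q_t$ is
$\frac12-\ip{\bar w_t}{z_t}/(2\sigma_t(z_t))\ge\frac14$. Since
$\lambda\rho\le1$ and $e^{-x}\le1-x/2$ on $[0,1]$, we get
$Z_{t+1}\le e^{-\lambda/8}Z_t$. By~\eqref{eq:Z}, at most $16d\ell/\lambda$
exploring rounds precede a safe round. This proves the second claim.

Finally, consider the increase of $F_t(w^*)$ in a safe exploring round. If
$\ip{w^*}{z_t}<-3\varepsilon$, then $g_t(z_t)\ge1$ because $p_t(z_t)\ge0$, and
the increase is at most $\lambda\rho$. Otherwise it is at most
$3\lambda\varepsilon/\delta$. The total increase over safe rounds is at most
$\lambda\rho m+51d\ell\varepsilon/\delta=d$, so there is no first unsafe round.
\end{proof}

In the remaining rounds, regret can be charged to forecast errors.

\begin{lem}\label{lem:winner}
In a safe round that is not exploring,
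$\E_{y\sim\pi_t}\reg_t(y)\le64\rho\,\E g_t(z_t)+3\rho\delta$, where the
expectation on the right is over the probe.
\end{lem}
\begin{proof}
Drop the index $t$ and let $r$ be the left-hand side. Let $g_\pi$ and $g_\nu$
be the means of $g(y-y')$ for $y\sim\pi$ and, respectively, $y'\sim\pi$ and
$y'\sim\nu$. Then $\E g(z_t)=(g_\pi+g_\nu)/2$.

By Lemma~\ref{lem:density}, every difference satisfies
$|\ip{w^*}z|\le\rho(2|\ip{\bar w}z|+\delta)$. Let $y^*$ be optimal and
$\gamma\in[0,1]$. With probability at least $\gamma/2$, the level $h$ in the
definition of $\nu$ is within $\gamma$ of $\ip{\bar w}{y^*}$. The returned
product $y'$ then has $|\ip{\bar w}{y^*-y'}|\le2\gamma$. Hence
\begin{equation}\label{eq:nu}
\nu\{y':\reg(y')\le\rho(4\gamma+\delta)\}\ge\gamma/2 .
\end{equation}

Suppose first that $\pi\{\reg\le r/2\}\le1/4$, and let
$\reg(y')\le r/2-3\varepsilon$. For each $y$ with $\reg(y)>r/2$ we have
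$g(y-y')=1+p(y-y')$. By~\eqref{eq:vn}, $1+p(y-y')$ has mean at least $1$ under
$\pi$, and the other $y$ contribute at most $1/2$. So
$\E_{y\sim\pi}g(y-y')\ge1/2$. Take $\gamma=(r/2-3\varepsilon-\rho\delta)/(4\rho)$.
Then $g_\nu\ge\gamma/4$, by~\eqref{eq:nu} if $\gamma>0$ and trivially otherwise.
This says $r\le32\rho g_\nu+6\varepsilon+2\rho\delta$.

Suppose now that $\pi\{\reg\le r/2\}>1/4$. Let $y,y'\sim\pi$ be independent and
$\Delta=u(y)-u(y')$. By skew-symmetry,~\eqref{eq:vn} is an equality on the
support of $\pi$, so $\E[p(y-y')\Delta]=0$. Therefore
\[
\frac r4\le2\,\E(r-\reg(y))_+=\E|\reg(y)-r|\le\E|\Delta|
=\E\big[|\Delta|(1-p(y-y')\sign\Delta)\big]\le2g_\pi+6\varepsilon .
\]
Both cases imply the claim.
\end{proof}

\begin{thm}\label{th:pairs}
Let $k\ge2$, and let the user have margin $c>0$ at tolerance $\varepsilon\ge0$.
Algorithm~\ref{alg}, run with parameters $c$ and $\max\{\varepsilon,1/T\}$,
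satisfies
\[
\E[\reg^T]\lesssim\frac{d^2\ln^2(6T)}{c^2\,T}+\varepsilon d\ln(6T).
\]
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:forecast} and~\ref{lem:density}, unsafe rounds contribute at
most $2$ to $\E\Reg$, and safe exploring rounds at most $34d\ell/\lambda$. By
Lemmas~\ref{lem:forecast} and~\ref{lem:winner}, the others contribute at most
$64\rho m+3\rho\delta T$. Substitute the parameters and divide by $T$.
\end{proof}

\section{Query selection strategies for larger sets}

When $k\ge3$, one place can hold a recommendation while two others hold a probe
chosen only for its information. We design such strategies against a prior, and
then remove the prior.

An \emph{environment} consists of $w^*$ and of rules giving the contexts and
the choice probabilities as functions of the past.

\begin{lem}\label{lem:minimax}
Give each environment in some class a budget $b$. Suppose that for every
finitely supported prior on the class, some strategy has $\E\Reg\le\E b$. Then
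one randomized algorithm has $\E\Reg\le b$ in every environment of the class.
\end{lem}
\begin{proof}
Finitely many environments can produce only finitely many histories. For them,
the minimax theorem with payoff $\E\Reg-b$ gives a mixture of strategies that
meets all budgets. The mixture can be written as a rule assigning a
distribution over query sets to each history. Such rules form a product of
finite-dimensional simplices, which is compact. Each budget constraint is a
closed condition, since it involves a continuous function of finitely many
coordinates. The finite intersection property completes the proof.
\end{proof}

Fix a finitely supported prior, so that $w^*$ and $\psi$ are random. Let $\E_t$
and $\P_t$ condition on the observations up to and including the context of
round $t$, and let $\mathcal H$ be the full observed history. Both strategies
below are deterministic. They display a product $a_t$ maximizing $\E_tu$,
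together with a probe maximizing a score that is symmetric in $z$ and $-z$. For
the analysis, we order the probe so that
\[
\E_t[s_t]\le0 .
\]
A positive value of $\ip{w^*}{z_t}$ then goes against the predicted reply. The
next lemma shows that this cannot happen often. Let $\Lambda(x)=\ln(120d/x)$,
which exceeds $4$ on $(0,2]$.

\begin{lem}\label{lem:surprise}
\emph{(a)} Let $c>0$, let $\Xi$ be a random variable, and let each event $B_t$
be determined by $\Xi$ and the observations preceding the $t$-th reply. Then,
with $I$ denoting mutual information,
\[
\E\sum_t\one_{B_t}(cs_t-c^2/2)\le I(\Xi;\mathcal H).
\]
\emph{(b)} For $\varepsilon\in(0,1]$, let
$n=(d\Lambda(\varepsilon)+\ln(1/\psi(\varepsilon)))/\psi(\varepsilon)^2$, which
is infinite if $\psi(\varepsilon)=0$. Then
\[
\sum_t\P(\ip{w^*}{z_t}>2\varepsilon)\lesssim\E\min\{T,n\}.
\]
\end{lem}
\begin{proof}
(a) Let $V(\xi,c)$ be the sum with $\Xi$ replaced by a constant $\xi$.
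Hoeffding's lemma and $\E_ts_t\le0$ give $\E e^{V(\xi,c)}\le1$. Apply the
Donsker--Varadhan inequality $\E_PV\le\mathrm{KL}(P\|P')+\ln\E_{P'}e^V$ to the
joint law of $(\Xi,\mathcal H)$ and the product of its marginals.

(b) Let $\xi$ range over an $\varepsilon/4$-net of $\B$ of size at most
$e^{d\Lambda(\varepsilon)}$, and $c$ over $1,\frac12,\frac14,\dots$. Define
$V(\xi,c)$ with $B_t=\{\ip\xi{z_t}>3\varepsilon/2\}$, and put
\[
e^U=e^{-d\Lambda(\varepsilon)}\sum_{\xi,c}\frac c2\,e^{V(\xi,c)},
\qquad\text{so that }\E e^U\le1 .
\]
In an environment with $n>T$, bound the number of rounds by $T$. In any other
environment, take $\xi$ nearest to $w^*$ and
$c\in(\psi(\varepsilon)/2,\psi(\varepsilon)]$. Then
\[
\{\ip{w^*}{z_t}>2\varepsilon\}\subseteq B_t\subseteq
\{\ip{w^*}{z_t}>\varepsilon\}.
\]
By~\eqref{eq:drift}, given the environment, the mean of $\sum_t\one_{B_t}$ is at
most twice that of $V(\xi,c)/c^2$. The inequality $xy\le e^x+y\ln y$ gives
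\[
\frac{V(\xi,c)}{c^2}\le\frac{U+d\Lambda(\varepsilon)+\ln(2/c)}{c^2}
\le e^U+\frac{d\Lambda(\varepsilon)+\ln(2/c^3)}{c^2}\lesssim e^U+n .
\]
Average over the prior and use $\E e^U\le1\le\E\min\{T,n\}$.
\end{proof}

\paragraph{A strategy for every user.}
Let $f(x)=x\Lambda(x)^4$, with $f(0)=0$. On $[0,2]$ this function is concave and
satisfies $0\le f'\le\Lambda^4$. The first strategy probes a difference
attaining
\[
J_t=\max_z\ \min\big\{\E_tf(\ip{w^*}z_+),\ \E_tf(\ip{w^*}z_-)\big\}.
\]

\begin{lem}\label{lem:king}
We have $\E_t\reg_t(a_t)\lesssim d^2J_t$.
\end{lem}
\begin{proof}
Define the \emph{violation} of an edge $y\to y'$ under $w$ as
$\ip w{y'-y}_+$. Orient each pair in $Y_t$ so that
$\E_tf(\text{violation})\le J_t$. In the resulting tournament, a vertex $b$ of
maximum out-degree reaches every other vertex in at most two steps. Fix such a
route to each vertex. Since $\E_t\reg_t(a_t)\le\E_t\reg_t(b)$, it suffices to
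treat $b$.

Fix $r\in(0,2]$ with $q=\P_t(\reg_t(b)>r)>0$. Let $n=\lceil8d\Lambda(r)\rceil$,
so that $2^{n-1}>(1+16n/r)^d$. Draw $w_1,\dots,w_{2n}$ independently from the
posterior conditioned on $\reg_t(b)>r$. Let $y_i$ be optimal for $w_i$, with a
fixed rule for ties. Let $E_i$ list the edges between $y_j$ and $y_l$ for
$j,l\ne i$, and the edges of the routes from $b$ to $y_j$ for $j\ne i$. Two
copies of one product are joined in either direction, with violation $0$. The
list $E_i$ has at most $3n^2$ entries and is independent of $w_i$. Call $i$
\emph{bad} if the violations of $E_i$ under $w_i$ sum to at least $r/4$.

We claim that any $n$ indices include a bad one. Every tournament has a
Hamiltonian path, so we may renumber them to have $y_1\to\dots\to y_n$. The
$2^{n-1}$ subset sums of the vectors $D_j=y_{j+1}-y_j$ lie in a ball of radius
$2n$. By the choice of $n$, two of them are within $r/2$ of each other. So
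$\zeta=\sum_j\alpha_jD_j$ has norm at most $r/2$ for some nonzero
$\alpha\in\{-1,0,1\}^{n-1}$. Let $\alpha_{i-1}$ be the last nonzero
coefficient; we may assume that it equals $1$. Then
\[
y_i-b=(y_1-b)+\zeta+\sum_{j\le i-2}(1-\alpha_j)D_j .
\]
Apart from $\zeta$, the right-hand side is a combination of edges of $E_i$ with
coefficients in $[0,2]$. Since $\ip{w_i}{y_i-b}>r$, the index $i$ is bad.

Thus at least $n$ indices are bad. For each of them, concavity gives
$\sum_{E_i}f(\text{violation})\ge f(r/4)$. On the other hand, each entry of each
$E_i$ contributes at most $J_t/q$ in expectation. Hence
$nf(r/4)\le6n^3J_t/q$, and so $q\lesssim d^2J_t/(r\Lambda(r)^2)$. Integrate over
$r$, using $\int_0^2dr/(r\Lambda(r)^2)=1/\Lambda(2)$.
\end{proof}

\begin{thm}\label{th:all}
For $k\ge3$ there is an algorithm, given no information about the user, such
that for every user
\[
\E[\reg^T]\lesssim d^2\int_0^1\Lambda(\varepsilon)^5
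\min\Big\{1,\ \frac{d\ln(e/\psi(\varepsilon))}{\psi(\varepsilon)^2\,T}\Big\}
\,d\varepsilon .
\]
\end{thm}
\begin{proof}
Under any finitely supported prior,
\[
\sum_t\E J_t\le\sum_t\E f(\ip{w^*}{z_t}_+)
\le2\int_0^1\Lambda(\varepsilon)^4\sum_t\P(\ip{w^*}{z_t}>2\varepsilon)
\,d\varepsilon .
\]
Combine Lemmas~\ref{lem:king} and~\ref{lem:surprise}(b), and apply
Lemma~\ref{lem:minimax}.
\end{proof}

For a user with margin $c$, the expected total regret is thus
$O(d^3\ln^5(2d)\ln(e/c)/c^2)$, whatever the horizon. If
$\psi(\varepsilon)\ge\kappa\varepsilon$, as for Plackett--Luce users, the average
regret is $\tilde O(d^{5/2}/(\kappa\sqrt T))$. By dominated convergence, the
bound tends to zero whenever $\psi$ is positive on $(0,1]$.

\paragraph{A strategy with linear dependence on the dimension.}
The second strategy measures the doubt about a difference relative to its size.
It probes a maximizer $z_t$ of
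\[
\theta_t(z)=\frac{\min\{\E_t\ip{w^*}z_+,\ \E_t\ip{w^*}z_-\}}{\mu_t(z)},
\qquad\text{where }\mu_t(z)=\E_t|\ip{w^*}z|+\frac1T .
\]

For the analysis we build a list $x_1,x_2,\dots$ of vectors, with
$A=\mathrm{Id}+\sum_ix_ix_i^\top$. Before the reply in round $t$, as long as some
difference has $z^\top A^{-1}z>\mu_t(z)^2$, we append $z/\mu_t(z)$. Each entry
has norm at most $2T$ and at least doubles $\det A$. After $n$ entries we have
$2^n\le(1+4nT^2/d)^d$, so the length never exceeds some $L\lesssim d\ell$. Pad
the list with zeros to length $L$ and put $v_i=\ip{w^*}{x_i}$. Conditioning on
the round in which $x_i$ is appended gives $\E|v_i|\le1$.

Let $z$ be a difference in round $t$ and $x=z/\mu_t(z)$. Set
$\alpha_i=x_i^\top A^{-1}x$ for the current entries and $\alpha_i=0$ for later
ones. Then $x=A^{-1}x+\sum_i\alpha_ix_i$ and
$\|A^{-1}x\|^2+\|\alpha\|^2=x^\top A^{-1}x\le1$. Consequently
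\begin{equation}\label{eq:span}
\|\alpha\|\le1,\qquad
\Big|\frac{\ip{w^*}z}{\mu_t(z)}-\sum_i\alpha_iv_i\Big|\le1 .
\end{equation}

\begin{lem}\label{lem:chain}
We have $\E\reg_t(a_t)\le8\,\E\theta_t(z_t)+4(1+L)/T$.
\end{lem}
\begin{proof}
Condition on the observations and write $\theta=\theta_t(z_t)$. If
$\theta\ge1/4$, the regret is at most $2\le8\theta$. Otherwise, the identity
$\mu_t(z)=1/T+|\E_t\ip{w^*}z|+2\theta_t(z)\mu_t(z)$ gives
\[
\mu_t(z)\le2/T+2|\E_t\ip{w^*}z|\quad\text{for every difference }z .
\]
Let $y_0=a_t$. As long as possible, let $y_{j+1}$ maximize $\E_tu$ among the
products with $\E_tu(y)\le\E_tu(y_j)-1/T$. Each $\mu_t(y_{j+1}-y_j)$ is at most
four times the drop in $\E_tu$, and these drops sum to at most $2$. As the steps
have negative mean,
\[
\E_t\max_j\,(u(y_j)-u(y_0))\le\sum_j\E_t\ip{w^*}{y_{j+1}-y_j}_+
\le\theta\sum_j\mu_t(y_{j+1}-y_j)\le8\theta .
\]
Every product $y$ is within $1/T$ of some $y_j$ in $\E_tu$, so
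$\mu_t(y-y_j)\le4/T$. By~\eqref{eq:span},
$u(y)-u(y_j)\le4(1+\sum_i|v_i|)/T$. Take expectations.
\end{proof}

It remains to sum the scores. A large value of $\ip{w^*}{z_t}/\mu_t(z_t)$ is
costly, but it can be recognized from a coarse description of $w^*$. That
description carries little information, so such values are rare.

\begin{lem}\label{lem:scales}
If all users in the prior have margin $c$ and $T\ge d/c^2$, then
$\sum_t\E\theta_t(z_t)\lesssim d\ell^2/c^2$.
\end{lem}
\begin{proof}
Put $X_t=\ip{w^*}{z_t}/\mu_t(z_t)\le2T$, and let $G$ range over the powers of
two in $[8,2T]$. Then
\begin{equation}\label{eq:layers}
\E\theta_t(z_t)\le\E(X_t)_+\le\frac1T+8\,\P(\ip{w^*}{z_t}>T^{-2})
+\sum_G2G\,\P(X_t\ge G).
\end{equation}
By Lemma~\ref{lem:surprise}(b), the first two terms sum over $t$ to
$O(d\ell/c^2)$.

Fix $G$ and let $\gamma=G/(8\sqrt\ell)$. Let $\Xi_i=v_i/\gamma+N_i$ for
$i\le L$, where the $N_i$ are standard Gaussians, independent of each other and
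of the interaction. With the coefficients $\alpha$ of $z_t$, set
$B_t=\{\gamma\sum_i\alpha_i\Xi_i\ge G/2\}$. The event
$|\gamma\sum_i\alpha_iN_i|>G/4$ has probability at most $2e^{-2\ell}\le T^{-2}$.
Outside it,~\eqref{eq:span} and $G\ge8$ give
\[
X_t\ge G\ \Longrightarrow\ B_t\ \Longrightarrow\ X_t>0 .
\]
Conditioning on the environment, the Gaussians and the past, we obtain
from~\eqref{eq:drift} that $\E[\one_{B_t}s_t]\ge c\,\P(B_t)-2T^{-2}$. Write
$I_G=I(\Xi;\mathcal H)$. Lemma~\ref{lem:surprise}(a) now yields
\begin{equation}\label{eq:count}
\sum_t\P(X_t\ge G)\le(2I_G+5/T)/c^2 .
\end{equation}

To bound $I_G$, let
$Q=(1-\frac1{2T})\mathcal N(0,1)+\frac1{2T}\mathcal N(0,4T^2\ell)$. Bounding $Q$
from below by either component shows that
\[
\mathrm{KL}(\mathcal N(a,1)\|Q)\le\min\{1/T+a^2/2,\ 3\ell\}
\quad\text{for }|a|\le2T\sqrt\ell .
\]
Given $(\mathcal H,w^*)$, the $\Xi_i$ are independent Gaussians with means in
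this range. Therefore
\[
I_G\le I(\Xi;\mathcal H,w^*)\le\sum_i\E\,\mathrm{KL}(\mathcal N(v_i/\gamma,1)\|Q)
\le\frac LT+32\ell\sum_i\E\min\Big\{\frac{v_i^2}{G^2},1\Big\}.
\]
Summing geometric series gives $\sum_GG\le4T$ and
$\sum_GG\min\{v^2/G^2,1\}\le4|v|$. Since $\E|v_i|\le1$, we get
$\sum_GG\,I_G\lesssim\ell L$. Insert this and~\eqref{eq:count}
into~\eqref{eq:layers}.
\end{proof}

\begin{thm}\label{th:triples}
For $k\ge3$ and $c\in(0,1]$ there is an algorithm such that, for every user with
margin $c$,
\[
\E[\reg^T]\lesssim\frac{d\ln^2(6T)}{c^2\,T}.
\]
\end{thm}
\begin{proof}
The bound is trivial if $T<d/c^2$. Otherwise combine Lemmas~\ref{lem:chain},
\ref{lem:scales} and~\ref{lem:minimax}.
\end{proof}

\section{Choosing $k$}

We now show that the gap between Theorems~\ref{th:pairs} and~\ref{th:triples}
is real. Both lower bounds average over a random environment, so we may assume
that the algorithm is deterministic. The first is a routine information bound.

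\begin{thm}\label{th:lowk}
Let $k\ge2$, $0<c\le2/(k(k-1))$ and $d\ge16\ln k$. There is a product space on
which every algorithm has $\E\Reg\ge\frac12\min\{T,d/(4k^4c^2)\}$ for some
reasonable user with margin $c$.
\end{thm}
\begin{proof}
Let $Y_t=\{\pm d^{-1/2}\}^d$, with $w^*$ uniform on this set. Let
$P_t(y)=1/k+\frac c2\sum_{y'\in\Q^t}\sign(u(y)-u(y'))$. This user is reasonable
and has margin $c$. The $\chi^2$-divergence of $P_t$ from the uniform
distribution is at most $k^4c^2/4$. So $I(w^*;\Q^t)\le d/16$ as long as
$t-1\le d/(4k^4c^2)$. For a fixed set $\Q$ we have
$\E\exp(\frac d2\max_{y\in\Q}u(y))\le ke^{d/8}$. The Donsker--Varadhan
inequality gives
$\E\max_{y\in\Q^t}u(y)\le\frac2d(\frac d{16}+\ln k+\frac d8)\le\frac12$ in those
rounds, while the optimum has utility $1$.
\end{proof}

\paragraph{A hard instance for pairs.}
In the instance below, a default product is optimal except in rare rounds, where
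one hidden product beats it. Omitting the default is too expensive. Keeping it
leaves room to test only one candidate, and the noise conceals about $d/c^2$
successful tests.

Let $0<c\le1/2$ and $d\ge C\ln(d/c)$, for a large absolute constant $C$. Set
\[
n=\lceil2\log_2(d/c)\rceil,\quad L=2^n,\quad D=\lfloor d/4\rfloor,\quad
H=\lfloor D/(400c^2)\rfloor .
\]
Let $B$ be the largest power of two not exceeding $d/(40n)$, and $N=BL$. Note
that $N\le L^{3/2}$, $c^2H\le\sqrt L$ and $NH\le L^2/400$.

The products are $y_0,\dots,y_N$. An index $j\ge1$ has a block
$b(j)=\lceil j/L\rceil$ and an address $a(j)\in\{0,1\}^n$ encoding its position
in the block. The hidden parameters are an index $j^*\in[N]$, a key
$\kappa\in\{0,1\}^{2n}$ and an assignment $\omega\in\{0,1\}^D$. Each context
consists of a guess $\kappa'\in\{0,1\}^{2n}$ and of $15n$ literals on $D$
Boolean variables. All of these are independent and uniform.

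Let $V$ count the literals that are false under $\omega$, let $\ham$ denote
Hamming distance, and put $S_j=\min\{L+1,(j-(b(j^*)-1)L)_+\}$. Define $u(y_0)=0$
and, for $j\ge1$,
\begin{equation}\label{eq:hard}
\begin{aligned}
u(y_j)/r={}&-(1+j/N+3V)\\
&+3\cdot\one\{b(j)=b(j^*)\}\,\big(1-\ham(a(j),a(j^*))\big)\\
&-3n\ham(\kappa,\kappa')\,S_j .
\end{aligned}
\end{equation}
There are no ties, and the user picks the better of two products with
probability $(1+c)/2$. Call a round \emph{active} if $\kappa'=\kappa$ and $V=0$.
This has probability $p=L^{-17}$, whatever the hidden parameters.

\begin{lem}\label{lem:instance}
For some $r\gtrsim1/(Ln^3)$, these utilities are linear in dimension $d$, with
weights and features in $\B$ and features independent of the hidden parameters.
In active rounds, $u(y_{j^*})\ge r$. In all other cases with $j\ge1$,
$u(y_j)\le-r$. If $\kappa'\ne\kappa$, then $u(y_0)>u(y_1)>\dots>u(y_N)$.
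\end{lem}
\begin{proof}
We write each line of~\eqref{eq:hard} as the inner product of a vector depending
on the hidden parameters and a vector depending on the context and $j$. Call the
product of their maximal norms the \emph{cost}. With one-hot codes, the first
line needs dimension $2D+1$ and cost $O(n\sqrt D)$. A Hamming distance on $s$
bits needs dimension $2s$ and cost $s$. Tensor products multiply dimensions and
costs, so the second line needs dimension $(2n+1)B$ and cost $O(n)$.

For the third line, encode $b(j^*)$ by the indicators of the dyadic subintervals
of $[B]$ that contain it. The value $S_j$ is $L+1$ if $b(j^*)<b(j)$, is the
position of $j$ in its block if $b(j^*)=b(j)$, and is $0$ otherwise. A proper
prefix of $[B]$ is a disjoint union of at most $\log_2B$ dyadic intervals, so
$S_j$ needs dimension $2B$ and cost $O(Ln)$. The third line thus needs dimension
$8nB$ and cost $O(Ln^3)$.

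Rescale each of the three pairs of vectors to have equal maximal norms, and
concatenate them. The total dimension is at most $d$ and the total cost is
$O(Ln^3)$. Give $y_0$ zero features. This proves the first claim.

The bounds on $u(y_j)$ can be read off~\eqref{eq:hard}, using $S_{j^*}\ge1$. For
the last claim let $1\le j<j'$. The second line increases by at most $3n$ from
$j$ to $j'$. It changes only if $j$ or $j'$ is in the block of $j^*$, and then
$S_{j'}\ge S_j+1$, so the third line compensates. The third line never
increases, and the first decreases strictly.
\end{proof}

A query is \emph{inner} if it omits $y_0$. A \emph{hit} is an active round with
query $\{y_0,y_{j^*}\}$. Let the \emph{null user} always pick the product of
lower index with probability $(1+c)/2$. By Lemma~\ref{lem:instance}, the true
user differs from the null user only at hits and at inner queries with
$\kappa'=\kappa$. Let the \emph{truncated user} behave as the true user at the
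first $H$ hits, and as the null user otherwise. We consider the first
$T_0=NH/(16p)$ rounds.

\begin{lem}\label{lem:hide}
Fix $j^*$ and $\kappa$, and let $\omega$ be uniform on a subcube with at most
$15n$ fixed coordinates. The laws of the observed history under the truncated
user and the null user are within $1/N$ in total variation.
\end{lem}
\begin{proof}
Let $Z_\omega$ be the likelihood ratio for a given $\omega$, and let $\E_0$ refer
to the null user. For an independent copy $\omega'$, the $\chi^2$-divergence of
the two laws is $\E_{\omega,\omega'}\E_0[Z_\omega Z_{\omega'}]-1$.

Fix $\omega,\omega'$ and all contexts, and let $A$ count the rounds active for
both assignments. The factor that a round contributes to $Z_\omega Z_{\omega'}$
has conditional mean $1$, unless the round is among the first $H$ hits for both.
In that case the mean is $1+4c^2/(1-c^2)\le1+6c^2$. So, given the contexts,
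$\E_0[Z_\omega Z_{\omega'}]\le(1+6c^2)^{\min\{H,A\}}$.

Since $15n\le D/8$, Hoeffding's inequality shows that $\omega$ and $\omega'$
agree in more than $3D/4$ places with probability at most $e^{-D/32}$. Such pairs
contribute at most $e^{-D/32+6c^2H}\le e^{-D/64}$. For any other pair, the rounds
are independently active for both with probability at most
$p(3/4)^{15n}\le pL^{-6}$. Then
$\E(1+6c^2)^A\le\exp(6c^2T_0pL^{-6})\le\exp(L^{-4})$. Altogether
\[
\chi^2\le e^{-D/64}+2L^{-4}\le L^{-3}\le N^{-2}
\]
when $C$ is large. The total variation distance is at most $\sqrt{\chi^2}$.
\end{proof}

\begin{thm}\label{th:low2}
There is an absolute constant $C$ with the following property. Let $k=2$,
$0<c\le1/2$, $d\ge C\ln(d/c)$ and $T\ge(d/c)^C$. For every algorithm there are a
sequence of contexts and a reasonable user with margin $c$ such that
\[
\E[\reg^T]\gtrsim\frac{d^2}{c^2\,T\,\ln^4(d/c)} .
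\]
\end{thm}
\begin{proof}
For large $C$ we have $T\ge T_0$. Run the algorithm for $T_0$ rounds against the
truncated user. We show that each of three events has probability at most $1/8$.

\emph{There are more than $H$ hits.} Condition on round $t$ being active and on
its context. This fixes $\kappa$, makes $\omega$ uniform on a subcube as in
Lemma~\ref{lem:hide}, and leaves the law of $j^*$ and of the earlier contexts
unchanged. Against the null user, the query would be $\{y_0,y_{j^*}\}$ with
probability at most $1/N$. By the lemma, the actual probability is at most $2/N$.
The expected number of hits is thus at most $2T_0p/N=H/8$, and Markov's
inequality applies.

\emph{One of the first $NH$ inner queries has $\kappa'=\kappa$.} Against the null
user the history is independent of $\kappa$, so the probability is at most
$NH/L^2\le1/400$. Lemma~\ref{lem:hide} adds at most $1/N$.

\emph{Fewer than $NH/32$ rounds are active.} Their number is binomial with mean
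$NH/16\ge32$, so Chebyshev's inequality applies.

With probability at least $5/8$, none of these events occurs. Couple the true
user with the truncated one by using the same contexts and random numbers. The
two interactions then coincide through round $T_0$ or through the $NH$-th inner
query, whichever comes first. If there are $NH$ inner queries, each has regret at
least $r$. Otherwise no active round has an inner query, so each active round
that is not a hit has regret at least $r$. There are at least
$NH/32-H\ge NH/64$ such rounds. Hence
\[
\E\Reg\gtrsim rNH\gtrsim\frac{BH}{n^3}\gtrsim\frac{d^2}{c^2n^4}.
\]
Some choice of the hidden parameters and contexts attains this average.
\end{proof}

The user in this proof has a constant, known error rate, and the contexts are
drawn independently. The extra factor of $d$ is therefore due to the pairwise
format, and needs neither unknown noise nor adaptive contexts.

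\section{Conclusion}

Elicitation from choice queries needs no informativeness assumption on the query
strategy. With three or more options, one algorithm has a guarantee for every
reasonable user. With margin $c$, the optimal average regret is $d^2/(c^2T)$ for
pairs and $d/(c^2T)$ for any larger fixed set size, up to logarithmic factors and
in the ranges of Theorems~\ref{th:lowk} and~\ref{th:low2}.

The Choice Perceptron keeps the advantage of a very cheap update.
Algorithm~\ref{alg} uses a net of exponential size, and the algorithms of
Theorems~\ref{th:all} and~\ref{th:triples} are explicit only once a prior is
given. Theorems~\ref{th:pairs} and~\ref{th:triples} also require a lower bound on
the margin. It remains open which of these rates can be attained efficiently, and
how the optimal regret behaves when $k$ grows with $d$.

\begin{thebibliography}{99}\small
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, C.~Szepesv\'ari. Improved algorithms
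for linear stochastic bandits. NeurIPS, 2011.
\bibitem{BPS} S.~Ben-David, D.~P\'al, S.~Shalev-Shwartz. Agnostic online
learning. COLT, 2009.
\bibitem{BSH} V.~Bengs, A.~Saha, E.~H\"ullermeier. Stochastic contextual dueling
bandits under linear stochastic transitivity models. ICML, 2022.
\bibitem{BDKP} S.~Bubeck, O.~Dekel, T.~Koren, Y.~Peres. Bandit convex
optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
\bibitem{Cai} Y.~Cai et al. Efficient online inverse optimization with $O(d)$
regret. arXiv:2609.13440, 2026.
\bibitem{CF1} B.~Chen, P.~Frazier. Dueling bandits with dependent arms.
arXiv:1605.08838, 2016.
\bibitem{CF2} B.~Chen, P.~Frazier. Dueling bandits with weak regret. ICML, 2017.
\bibitem{CA} V.~Cohen-Addad et al. Combinatorial optimization using comparison
oracles. arXiv:2511.15142, 2025.
\bibitem{DTP} P.~Dragone, S.~Teso, A.~Passerini. Constructive preference
elicitation over hybrid combinatorial spaces. AAAI, 2018. arXiv:1711.07875.
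\bibitem{Dud} M.~Dud\'ik, K.~Hofmann, R.~Schapire, A.~Slivkins, M.~Zoghi.
Contextual dueling bandits. COLT, 2015.
\bibitem{FSSW} Y.~Freund, R.~Schapire, Y.~Singer, M.~Warmuth. Using and combining
predictors that specialize. STOC, 1997.
\bibitem{Gol} S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi,
R.~Paes Leme, J.~Schneider. Contextual recommendations and low-regret
cutting-plane algorithms. NeurIPS, 2021.
\bibitem{KLMZ} D.~Kane, S.~Lovett, S.~Moran, J.~Zhang. Active classification with
comparison queries. FOCS, 2017.
\bibitem{PPS} R.~Paes Leme, C.~Podimata, J.~Schneider. Density-based algorithms
for corruption-robust contextual search and convex optimization.
arXiv:2206.07528.
\bibitem{RV} D.~Russo, B.~Van Roy. An information-theoretic analysis of Thompson
sampling. JMLR, 2016.
\bibitem{Saha} A.~Saha. Optimal algorithms for stochastic contextual preference
bandits. NeurIPS, 2021.
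\bibitem{SK} A.~Saha, A.~Krishnamurthy. Efficient and optimal algorithms for
contextual dueling bandits under realizability. ALT, 2022.
\bibitem{Sak} S.~Sakaue. Tight regret bound for online inverse linear
optimization via multiscale matrix weights. arXiv:2609.26978, 2026.
\bibitem{SJ} P.~Shivaswamy, T.~Joachims. Online structured prediction via
coactive learning. ICML, 2012.
\end{thebibliography}

\end{document}
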